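# Between Tilting and Conditioning: The Limit Law of Primal-Dual Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual Langevin Monte Carlo (PD-LMC) aims to sample from the Kullback–Leibler (KL) projection of a target onto a set of expectation constraints, using one particle to update the Lagrange multipliers. We ask which distribution it samples. For strongly log-concave targets and strictly feasible convex constraints, we show that its small-step limit is a feasible law that depends on the ratio of the dual to the primal step size. This law is generally not the projection, which disproves the published guarantee for the single-particle algorithm. Under inequality constraints, it moves from the projection to the target conditioned on the constraints as the ratio grows, and its worst-case optimality gap is exactly the slack in the Chernoff bound. For one smooth inequality, no ratio gives the projection. Under $J$ affine equalities, the worst-case KL error is $\frac J2\log\kappa+O(J)$, where $\kappa$ is the condition number, and we characterize the problems for which it vanishes.

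## 1 Introduction

Requirements on a probabilistic model, such as fairness or prescribed moments, often concern averages rather than individual samples. Given a target $\pi\propto e^{-f}$ on $\mathbb R^d$, they lead to the problem of sampling from the solution $\mu^\star$ of

$$
P^\star=\min_{\mu\in\mathcal P_2(\mathbb R^d)}\mathrm{KL}(\mu\|\pi)\quad\text{subject to}\quad \mathbb E_\mu[g_i]\le0,\ \ i\le I,\qquad \mathbb E_\mu[h_j]=0,\ \ j\le J. \tag{PI}
$$

Liu, Tong and Liu [2] approached such problems by Langevin dynamics whose multipliers follow exact expectations of the constraints. Chamon, Karimi and Korba [1] introduced PD-LMC, which replaces those expectations by the constraint values at the current sample. Their Theorem 3.3 asserts that, for convex problems, the resulting error vanishes with the step size.

The sample and the multipliers, however, move on the same time scale, so they remain correlated however small the step is. Moreover, multiplying a constraint by a positive constant changes the algorithm without changing (PI). This raises the question of what PD-LMC converges to and how far that limit can be from $\mu^\star$.

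Our contributions, summarized in Table 1, are:

- the identification of the limit, which is always feasible (Section 3);
- its exact worst-case optimality gap under inequality constraints, for each problem, and a proof that the gap is never zero for one smooth constraint (Section 3.1);
- matching dimension-free bounds under equality constraints, and a necessary and sufficient condition for exactness (Section 3.2);
- a two-dimensional Gaussian counterexample to [1, Thm. 3.3] (Section 4).

The closest earlier work is that of Burger et al. [3], who found a bias depending on the step ratio in a different primal-dual sampler. Appendix A reviews the literature.

**Table 1.** The small-step limit of PD-LMC.

| Constraints | Is the limit $\mu^\star$? | Worst-case optimality gap |
|---|---|---|
| Support ($g\ge0$) | Yes | $0$ |
| Strictly feasible, nonconstant inequalities | Not at large ratios; never for one smooth constraint | The Chernoff gap $\Gamma$ |
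| Affine equalities | Only for Gaussian factors | $\frac J2\log\kappa+O(J)$ |

## 2 Problem formulation

### 2.1 Background on PD-LMC

Collect the constraints in $c=(g,h)$ and the multipliers in $p=(\lambda,\nu)\in\mathbb R_+^I\times\mathbb R^J$. Write $w=(x,p)$ and $U(x,p)=f(x)+p^\top c(x)$. With independent $\beta_k\sim\mathcal N(0,\mathrm I_d)$, PD-LMC iterates

$$
\begin{aligned}
x_{k+1}&=x_k-\eta_k\nabla_xU(x_k,p_k)+\sqrt{2\eta_k}\,\beta_k,\\
\lambda_{k+1}&=[\lambda_k+\alpha\eta_k\,g(x_k)]_+,\qquad \nu_{k+1}=\nu_k+\alpha\eta_k\,h(x_k).
\end{aligned}\tag{1}
$$

We take $w_0$ square integrable and denote the law of $x_k$ by $\mu_k$. We call the step ratio $\alpha>0$ the *gain*. Algorithm 1 of [1] has $\alpha=1$, and the experiments there use gains between $1$ and $200$.

Running (1) with gain $1$ and constraints $\sqrt\alpha\,c$ produces the same samples as gain $\alpha$ and constraints $c$. Every gain is therefore realized by the original algorithm on an equivalent form of (PI).

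### 2.2 Tilting, conditioning, and the Chernoff gap

Under the assumptions of Section 3, convex duality gives a multiplier $p^\star$ such that

$$
\mu^\star\propto\pi e^{-p^{\star\top}c},\qquad P^\star=\max_{\lambda\ge0,\,\nu}\ -\log\mathbb E_\pi\big[e^{-p^\top c}\big] \tag{2}
$$

(see [1, Prop. 2.2]). The solution is thus a *tilt* of $\pi$. For feasible $\mu$, the optimality gap controls the distance to it:

$$
\mathrm{KL}(\mu\|\mu^\star)=\mathrm{KL}(\mu\|\pi)-P^\star+p^{\star\top}\mathbb E_\mu[c]\le \mathrm{KL}(\mu\|\pi)-P^\star. \tag{3}
$$

One could instead require every sample to lie in $\mathcal C=\{g\le0,\ h=0\}$. When $\pi(\mathcal C)>0$, the best such law is the *conditioned* target $\pi_{\mathcal C}=\pi(\cdot\mid\mathcal C)$, whose cost is $-\log\pi(\mathcal C)$. By (2), the optimized Chernoff bound reads $\pi(\mathcal C)\le e^{-P^\star}$. We call its slack

$$
\Gamma=-\log\pi(\mathcal C)-P^\star
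$$

the *Chernoff gap*. A tilt has full support and the solution of (PI) is unique. Hence, whenever (2) holds, $\Gamma>0$ unless $\mathcal C=\mathbb R^d$.

## 3 The limit law of PD-LMC

The iteration (1) discretizes the diffusion

$$
dX=-\nabla_xU(X,p)\,dt+\sqrt2\,dW,\qquad d\lambda=\alpha g(X)\,dt+d\ell,\qquad d\nu=\alpha h(X)\,dt. \tag{4}
$$

Here $\ell_i$ is the nondecreasing process that keeps $\lambda_i\ge0$ and grows only when $\lambda_i=0$. We use two assumptions.

**Assumption 3.1.** The potential $f$ is $C^2$, with $m\mathrm I\preceq\nabla^2f\preceq M\mathrm I$ and $m>0$. Each $g_i$ is convex and Lipschitz. Finally, $h(x)=Ax-b$ with $A$ of rank $J$. We set $\kappa=M/m$.

**Assumption 3.2.** Each $\nabla g_i$ is Lipschitz. There is a point $x^\dagger$ with $h(x^\dagger)=0$ and $g_i(x^\dagger)\le-\delta<0$ for all $i$.

The existence of $x^\dagger$ is equivalent here to the strict feasibility assumed in [1]. The mean of a strictly feasible law is such a point, and a narrow Gaussian centered at $x^\dagger$ is strictly feasible.

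**Proposition 3.3.** *Under Assumptions 3.1 and 3.2, the following hold for every $\alpha>0$.*

1. *The diffusion (4) has an invariant law $\rho$ with finite moments of all orders. All invariant laws with finite second moment have the same $x$-marginal, denoted $\bar\mu_\alpha$.*
2. *The law $\bar\mu_\alpha$ is feasible for (PI), and $\mathbb E_\rho[p^\top c(x)]=0$.*
3. *If $\sum_{k<K}\eta_k^2\le\Lambda$, then*
$$
\sum_{k<K}\eta_kW_2^2(\mu_k,\bar\mu_\alpha)\le C\Big(1+\sum_{k<K}\eta_k^{3/2}\Big)^2,
$$
*where $C$ depends only on the problem, $\alpha$, $\Lambda$ and $\mathbb E|w_0|^2$.*

The proof is in Appendix B. With the constant step $K^{-2/3}$, the average of $W_2^2(\mu_k,\bar\mu_\alpha)$ is $O(K^{-1/3})$. The weighted average also vanishes whenever $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, by Cauchy–Schwarz applied to the tail of $\sum\eta_k^{3/2}$.

In this sense PD-LMC samples from $\bar\mu_\alpha$. We now study its optimality gap

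$$
\Delta_\alpha=\mathrm{KL}(\bar\mu_\alpha\|\pi)-P^\star .
$$

### 3.1 PD-LMC with inequality constraints

**Theorem 3.4.** *Let $J=0$ and let Assumptions 3.1 and 3.2 hold. Then $\sup_{\alpha>0}\Delta_\alpha=\Gamma$. More precisely:*

1. *For every $\alpha>0$,*
$$
\mathrm{KL}(\bar\mu_\alpha\|\mu^\star)\le\Delta_\alpha\le\Gamma-\frac m2W_2^2(\bar\mu_\alpha,\pi_{\mathcal C}).
$$
2. *As $\alpha\to\infty$, we have $\bar\mu_\alpha\to\pi_{\mathcal C}$ in total variation and $\Delta_\alpha\to\Gamma$.*
3. *As $\alpha\to0$, we have $\Delta_\alpha=O(\alpha\log(1/\alpha))$, so $\bar\mu_\alpha\to\mu^\star$.*
4. *Suppose that $I=1$, that $f,g\in C^\infty$, and that $g$ is not constant. For every $\alpha>0$, the density of $\bar\mu_\alpha$ fails to be $C^6$ in each neighborhood of each point of $\{g=0\}$. In particular, $\bar\mu_\alpha\ne\mu^\star$.*

The proofs for this subsection are in Appendix D. The mechanism behind part 1 is as follows. A primal-dual analysis couples $x_k$ to a comparison sample $Z$ and needs $\mathbb E[\lambda_k^\top g(Z)]\le0$. The coupling correlates $Z$ with $\lambda_k$, so $\mathbb E[g(Z)]\le0$ does not suffice. The inequality does hold if $g(Z)\le0$ almost surely, and the best such comparison law is $\pi_{\mathcal C}$. Part 2 shows that this loss actually occurs, for every problem.

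With one constraint, the gap has a bound that involves neither the dimension nor the condition number.

**Proposition 3.5.** *In the setting of Theorem 3.4 with $I=1$, we have $\Gamma\le1+\log(2+2P^\star)$.*

Support constraints have $g\ge0$ and are never strictly feasible, so the analysis of [1] excludes them. They have $\Gamma=0$, however, and PD-LMC is consistent for them. In the next result, $\nabla g_i$ is any measurable subgradient.

**Proposition 3.6.** *Let Assumption 3.1 hold with $J=0$, $g\ge0$ and $\pi(\mathcal C)>0$. For any $\alpha>0$ and the constant step $K^{-2/3}$, the mixture $\frac1K\sum_{k=1}^K\mu_k$ converges in total variation to $\mu^\star=\pi_{\mathcal C}$ as $K\to\infty$.*

### 3.2 PD-LMC with equality constraints

For equalities, $\pi(\mathcal C)=0$ and the Chernoff gap is infinite. The error nevertheless stays bounded, because the feedback cannot make the sample more concentrated than the curvature of $f$ allows. In this case (3) gives $\Delta_\alpha=\mathrm{KL}(\bar\mu_\alpha\|\mu^\star)$.

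**Theorem 3.7.** *Let $I=0$ and let Assumption 3.1 hold.*

1. *For every $\alpha>0$,*
$$
\mathrm{KL}(\bar\mu_\alpha\|\mu^\star)\le\frac J2\Big(\log\kappa+1-\frac1\kappa\Big).
$$
2. *For all $\alpha$, $J$ and $\kappa$, the supremum of this error over Gaussian problems in dimension $2J$ is at least $\frac J2\log\frac{(\kappa+1)^2}{4\kappa}$.*
3. *For any given $\alpha>0$, we have $\bar\mu_\alpha=\mu^\star$ if and only if there is a constant symmetric matrix $Q$ with $A\nabla^2f(x)=QA$ for all $x$.*

The proof is in Appendix E. The bounds in parts 1 and 2 differ by less than $1.2J$.

In part 3, $Q$ necessarily commutes with $AA^\top$. The condition therefore says that $\pi$ is a product of one-dimensional Gaussians along $J$ right singular vectors of $A$ and a remaining factor on $\ker A$. The worked example in [1, App. F] is of this exceptional kind.

## 4 Examples

**1. A correlated Gaussian.** Let $x=(y,z)\in\mathbb R^2$, $f=\frac12(y^2+2ryz+z^2)$ with $0<r<1$, and $h(x)=y$. The target is already feasible, so $\mu^\star=\pi$. Its condition number is $\kappa=\frac{1+r}{1-r}$.

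The diffusion (4) is linear, with characteristic polynomial $t^3+2t^2+(1-r^2+\alpha)t+\alpha$. It is stable by the Routh–Hurwitz criterion, so $\rho$ is a centered Gaussian with some covariance $\Sigma$. Stationarity of $\nu^2$, $y^2$, $z^2$, $z\nu$ and $yz$ gives

$$
\Sigma_{y\nu}=0,\quad \Sigma_{yy}=\Sigma_{zz}=1-r\Sigma_{yz},\quad \Sigma_{z\nu}=\alpha\Sigma_{yz},\quad 2\Sigma_{yz}+2r\Sigma_{yy}+\Sigma_{z\nu}=0.
$$

With $s=2/(2+\alpha)$, it follows that

$$
\bar\mu_\alpha=\mathcal N\left(0,\ \frac1{1-sr^2}\begin{pmatrix}1&-sr\\-sr&1\end{pmatrix}\right),\qquad
\mathrm{KL}(\bar\mu_\alpha\|\mu^\star)=\frac12\log\frac{(1-sr^2)^2}{(1-r^2)(1-s^2r^2)}. \tag{5}
$$

For $\alpha=1$ and $r=0.9$, the correlation is $-0.6$ instead of $-0.9$. The variances are about $2.17$ instead of $5.26$.

Now run (1) with $\alpha=1$, $x_0\sim\pi$, $\nu_0=0$ and a small constant step $\eta$. This is a stable linear Gaussian recursion. Its second moments are bounded uniformly in $k$ and in small $\eta$, and its stationary covariance tends to $\Sigma$ as $\eta\to0$.

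All hypotheses of [1, Thm. 3.3] hold, and that theorem would give $\limsup_K\frac1K\sum_{k\le K}\mathrm{KL}(\mu_k\|\mu^\star)=O(\eta)$. Instead, this quantity tends to the positive number in (5).

The gap lies in [1, Lemma C.1], which propagates the law of the sample conditionally on the past multipliers. Each new multiplier reveals $h(x_k)$, and the resulting change in the conditional law is omitted. Our example does not concern the version with exact dual gradients, nor Algorithm 2 of [1].

**2. One solution, two formulations.** Let $\pi=\mathcal N(0,1)$ and $a>0$. The constraints $\mathbb E[x]=a$ and $\mathbb E[x]\ge a$ have the same solution, $\mathcal N(a,1)$.

With the equality, PD-LMC is exact for every gain, by Theorem 3.7. With the inequality, it is exact for no gain, by Theorem 3.4. As $\alpha\to\infty$, it converges to $\pi(\cdot\mid x\ge a)$. For large $a$ this law has width of order $1/a$, its total variation distance from $\mu^\star$ approaches one, and $\Gamma=\log a+O(1)$. Since $P^\star=a^2/2$, the logarithmic growth in Proposition 3.5 is necessary.

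## 5 Conclusion

PD-LMC enforces expectation constraints, but at a fixed gain it generally misses the optimal feasible law. Its worst-case loss is the Chernoff gap for inequalities and $\frac J2\log\kappa+O(J)$ for affine equalities. For inequalities, the bias disappears as the gain tends to zero.

Our results assume convexity. Two cases remain open: sharp bounds when both kinds of constraint are present, and non-exactness at every gain for several inequalities.

## A Related work

Burger et al. [3] study a Langevin version of the Chambolle–Pock method for composite targets. They show that its diffusion limit depends on the step ratio and exhibit a biased Gaussian example. Under regularity assumptions, they recover the target as the ratio tends to infinity. We follow them in studying the diffusion at a fixed ratio by synchronous coupling.

For affine constraints, (4) is formally their equation with the indicator of $\mathcal C$ as the dualized term, and Theorem 3.4(2) parallels their large-ratio limit. Their contraction theorem requires a strongly convex dual term, which is absent here. The law recovered at large ratios is also no longer the desired one.

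Primal-dual sampling has recently been extended to diffusion models [4]. Sampled constraints can also bias finite-dimensional augmented Lagrangian methods [5]. The cause there is a nonlinearity applied to noisy observations, rather than correlation between a sampler and its multipliers. Consistency under slow parameter updates is well known in stochastic approximation and persistent contrastive divergence [6, 7]. Theorem 3.4(3) is a result of that type, whereas our main concern is a fixed gain.

The distinction between comparators that are feasible on average and those that are always feasible is familiar in online learning [8, 9]. Product invariant laws, such as the one behind the sufficiency half of Theorem 3.7(3), occur in thermostats and self-repelling diffusions [10, 11].

Lemma C.1 adapts the splitting analysis of [12], also used in [1]. Lemma E.1 uses Wang's method of coupling with a prescribed terminal shift [13].

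## B The primal-dual diffusion

Below, $C$ denotes a constant that may change from line to line.

The drift in (4) is locally Lipschitz with linear growth, and the one-dimensional Skorokhod map is $2$-Lipschitz in the uniform norm. Hence (4) has a unique strong solution. Each $\lambda_i$ is locally Lipschitz in time, so its derivative vanishes almost everywhere on its zero set. For almost every $t$, therefore,

$$
\dot\lambda_i=\alpha g_i(X)\mathbf 1\{\lambda_i>0\}\ge\alpha g_i(X),\qquad \tfrac{d}{dt}|p|^2=2\alpha\,p^\top c(X). \tag{6}
$$

We write $\mathcal L\Phi$ for the drift of $\Phi(w(t))$ in Itô's formula.

**Proof of Proposition 3.3.** Let $\Phi_0=\frac12|x-x^\dagger|^2+\frac1{2\alpha}|p|^2$. Convexity gives $\langle\nabla g_i(x),x-x^\dagger\rangle-g_i(x)\ge\delta$, and the corresponding expression for $h_j$ is zero. Thus

$$
\mathcal L\Phi_0\le d+\frac{|\nabla f(x^\dagger)|^2}{2m}-\frac m2|x-x^\dagger|^2-\delta|\lambda|_1. \tag{7}
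$$

The right side does not involve $\alpha$. For the rest of this proof, rescale so that $\alpha=1$.

*Existence.* Put $\Psi=\nu^\top h(x)/\sqrt{1+|\nu|^2}$. Since $AA^\top\succ0$ and the $\nabla g_i$ are bounded,

$$
\mathcal L\Psi\le C(1+|x-x^\dagger|^2+|\lambda|)-|\nu|/C.
$$

For small $\epsilon>0$, the function $\Phi=1+\Phi_0+\epsilon\Psi$ is comparable to $1+|w|^2$. It satisfies $\mathcal L\Phi\le C-|w|/C$ and $|\nabla_x\Phi|^2\le C\Phi$. Consequently, for each integer $n\ge2$,

$$
\mathcal L\Phi^n\le n\Phi^{n-1}(C_n-|w|/C)\le C_n'-\Phi^{n-1}.
$$

Time averages of every moment are therefore bounded from a deterministic start. The process is Feller by (8) below, so the Krylov–Bogoliubov argument gives an invariant law $\rho$ with all moments finite.

*Uniqueness of the marginal.* Let $B(w)=(\nabla_xU(w),-c(x))$. Convexity and $\lambda,\lambda'\ge0$ give

$$
\langle B(w)-B(w'),w-w'\rangle\ge m|x-x'|^2.
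$$

The reflection terms can only decrease the distance between two solutions. Hence two solutions driven by the same Brownian motion satisfy

$$
\tfrac d{dt}|w-w'|^2\le-2m|X-X'|^2. \tag{8}
$$

If both are stationary, with marginals $\mu$ and $\mu'$, then $2mT\,W_2^2(\mu,\mu')\le\mathbb E|w(0)-w'(0)|^2$ for all $T$. This proves part 1. Part 2 follows by taking stationary expectations in (4) and (6).

*Convergence.* Let $t_k=\sum_{l<k}\eta_l$. Drive (1) and a stationary solution $w(t)$ by the same Brownian motion. For $t\in[t_k,t_{k+1}]$, the bound $|B(w)-B(w')|\le C(1+|w|)|w-w'|$ and the fourth moments of $\rho$ give

$$
\|B(w(t))-B(w(t_k))\|_{L^2}\le C\sqrt{\eta_k}.
$$

The Skorokhod map sends the linear path $\lambda+tg$ to $[\lambda+tg]_+$. So $w(t_{k+1})$ is within $C\eta_k^{3/2}$ in $L^2$ of one step of (1) applied to $w(t_k)$.

Set $e_k=\|w_k-w(t_k)\|_{L^2}$. Using the nonexpansiveness of $[\cdot]_+$, the monotonicity of $B$, and $|B(w)|\le C(1+|w|)$, we obtain

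$$
e_{k+1}^2+2m\eta_k\mathbb E|x_k-X(t_k)|^2\le(1+C\eta_k^2)e_k^2+C\eta_k^{3/2}(1+e_k).
$$

Apply the discrete Grönwall inequality, and absorb the term linear in $\max_ke_k$ by Young's inequality. With $s_K=\sum_{k<K}\eta_k^{3/2}$, this gives

$$
\max_{k\le K}e_k^2+\sum_{k<K}\eta_k\mathbb E|x_k-X(t_k)|^2\le C(e_0^2+s_K+s_K^2). \tag{9}
$$

Part 3 follows. ∎

## C A one-step inequality in Wasserstein space

After an isometry, write $x=(y,z)\in\mathbb R^J\times\mathbb R^{d-J}$ with $\{h=0\}=\{y=0\}$. Let $\mathcal H(\mu)=\int\mu\log\mu$, taken to be zero in dimension zero. Writing $\mu^z$ for the $z$-marginal, define

$$
\mathcal F(\mu)=\mathbb E_\mu[f]+\mathcal H(\mu^z).
$$

This functional is convex under mixtures and lower semicontinuous in $W_2$. For $J=0$, it equals $\mathrm{KL}(\mu\|\pi)$ up to a constant.

We use the heat flow inequality [12, Lemma 5]. If $q,\zeta\in\mathcal P_2$, $\mathcal H(\zeta)<\infty$ and $q'=q*\mathcal N(0,2\eta\mathrm I)$, then

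$$
W_2^2(q',\zeta)\le W_2^2(q,\zeta)+2\eta[\mathcal H(\zeta)-\mathcal H(q')]. \tag{10}
$$

Fix $\zeta\in\mathcal P_2$ supported on $\{y=0\}$ with $\mathcal F(\zeta)<\infty$. Run (1) with a constant step $\eta$ and set $x_{k+1/2}=x_k-\eta\nabla_xU(w_k)$. For integer or half-integer $k$, let $q_k$ be the law of $x_k$ given $w_0$, and let $D_k=\mathbb E\,W_2^2(q_k,\zeta)$. The conditioning is on the initial state only and is never refined.

**Lemma C.1.** *Under Assumption 3.1, for each integer $k\ge1$ there is $Z_k\sim\zeta$, independent of $w_0$, such that $D_k=\mathbb E|x_k-Z_k|^2$ and*

$$
\begin{aligned}
D_{k+1/2}\le{}&D_{k-1/2}-m\eta D_k-2\eta[\mathcal F(\mu_k)-\mathcal F(\zeta)-J]\\
&+2\eta\,\mathbb E\big[p_k^\top(c(Z_k)-c(x_k))\big]+\eta^2\mathbb E|\nabla_xU(w_k)|^2 .
\end{aligned}\tag{11}
$$

*Proof.* Given $w_0$, draw $Z_k$ from $x_k$ using a measurably chosen optimal coupling of $q_k$ and $\zeta$. Its conditional law is $\zeta$, so it is independent of $w_0$.

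Expand $D_{k+1/2}\le\mathbb E|x_{k+1/2}-Z_k|^2$ and use the strong convexity of $U(\cdot,p_k)$ pointwise. This gives

$$
D_{k+1/2}\le(1-m\eta)D_k+2\eta\,\mathbb E[U(Z_k,p_k)-U(x_k,p_k)]+\eta^2\mathbb E|\nabla_xU(w_k)|^2.
$$

Since $\zeta$ is supported on $\{y=0\}$, we have $W_2^2(q,\zeta)=\mathbb E_q|y|^2+W_2^2(q^z,\zeta^z)$. The Gaussian step increases the first term by $2\eta J$, and (10) applies to the second. By convexity of $\mathcal H$,

$$
D_k\le D_{k-1/2}+2\eta[J+\mathcal H(\zeta^z)-\mathcal H(\mu_k^z)].
$$

Adding the two inequalities proves (11). ∎

To apply (11) to $\bar\mu_\alpha$, fix $\tau>0$, start from $w_0\sim\rho$, take $n$ steps of size $\eta=\tau/n$, and let $n\to\infty$. We call this the *stationary limit*. By (9) with $e_0=0$, we have $\max_{k\le n}\|w_k-w(k\eta)\|_{L^2}\to0$. Therefore, uniformly in $1\le k\le n$:

- $\mu_k\to\bar\mu_\alpha$ in $W_2$;
- $\mathbb E[p_k^\top c(x_k)]\to0$, by Proposition 3.3(2);
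- $\mathbb E|\nabla_xU(w_k)|^2$ stays bounded.

In addition, $D_{1/2}\to R^2:=\iint|x-x'|^2\,d\bar\mu_\alpha(x)\,d\zeta(x')$.

**Lemma C.2.** *Under Assumptions 3.1 and 3.2, if $\zeta$ is supported on $\mathcal C$, then*

$$
\mathcal F(\bar\mu_\alpha)+\frac m2W_2^2(\bar\mu_\alpha,\zeta)\le\mathcal F(\zeta)+J. \tag{12}
$$

*Proof.* We have $p_k^\top c(Z_k)\le0$ almost surely, and $D_k\ge W_2^2(\mu_k,\zeta)$. Sum (11) over $1\le k\le n$ and take the stationary limit. By lower semicontinuity, (12) holds with an additional $R^2/(2\tau)$ on the right. Let $\tau\to\infty$. ∎

## D Proofs from Section 3.1

We use two lemmas, whose proofs come at the end of this appendix.

**Lemma D.1.** *Let $J=0$ and $\pi(\mathcal C)>0$. Suppose that $\limsup_n\mathrm{KL}(\zeta_n\|\pi)\le-\log\pi(\mathcal C)$ and that $\mathbb E_{\zeta_n}[g_i]_+\to0$ for each $i$. Then $\zeta_n\to\pi_{\mathcal C}$ in total variation and $\mathrm{KL}(\zeta_n\|\pi)\to-\log\pi(\mathcal C)$.*

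**Lemma D.2.** *In the setting of Theorem 3.4(4), let $\rho_0(dx)=\rho(dx\times\{0\})$. Then $\rho_0$ vanishes on $\{g>0\}$. Near each point of $\{g=0\}$, it satisfies $\rho_0(dx)\ge\epsilon[-g(x)]_+\,dx$ for some $\epsilon>0$.*

**Proof of Theorem 3.4.**

*Part 1.* Combine (3) with (12) for $\zeta=\pi_{\mathcal C}$.

*Part 2.* Take stationary expectations in (7). This shows that $\mathbb E_\rho|x|^2$ and $\mathbb E_\rho|\lambda|$ are bounded uniformly in $\alpha$. The stationary process thus satisfies $\mathbb E|X(t)-X(0)|\le C\sqrt t$ for $t\le1$, with $C$ independent of $\alpha$.

By (6), $\lambda_i(t)\ge\alpha\int_0^tg_i(X(s))\,ds$. Since $g_i$ is Lipschitz,

$$
[g_i(X(0))]_+\le\frac{\lambda_i(t)}{\alpha t}+\frac Ct\int_0^t|X(s)-X(0)|\,ds.
$$

Choosing $t=\alpha^{-2/3}$ gives $\mathbb E_{\bar\mu_\alpha}[g_i]_+\le C\alpha^{-1/3}$ for $\alpha\ge1$. Part 1 and Lemma D.1 complete the argument.

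*Part 3.* Take $\zeta=\mu^\star$ in the stationary limit. Let $G^2$ bound $\mathbb E|g|^2$ under both $\bar\mu_\alpha$ and $\mu^\star$. By the moment bound above, $G$ and $R$ can be bounded independently of $\alpha$.

Since $Z_k$ is independent of $\lambda_0$ and $\mathbb E[g(Z_k)]\le0$,

$$
\mathbb E[\lambda_k^\top g(Z_k)]\le\mathbb E[(\lambda_k-\lambda_0)^\top g(Z_k)]\le\alpha\tau G^2+o(1).
$$

The triangle inequality gives $D_k\ge\frac12D_{k-1/2}-2\eta d$. So, uniformly in $k$, (11) yields

$$
D_{k+1/2}\le(1-m\eta/2)D_{k-1/2}+2\eta\big(\alpha\tau G^2-\Delta_\alpha+o(1)\big).
$$

Iterate this bound, use $D_{n+1/2}\ge0$, and let $n\to\infty$. We obtain

$$
\Delta_\alpha\le\alpha\tau G^2+\frac{mR^2}{4(e^{m\tau/2}-1)}.
$$

The choice $\tau=\frac2m\log(1+1/\alpha)$ proves the claim.

*Part 4.* Define the finite measures

$$
u_k(dx)=\int\lambda^k\rho(dx,d\lambda),\qquad N=g\rho_0,
$$

so that $u_0=\bar\mu_\alpha$. Define also the operators $\mathcal Au=\nabla\cdot(\nabla u+u\nabla f)$ and $\mathcal Bu=\nabla\cdot(u\nabla g)$. Apply stationarity to $\varphi(x)\lambda^k$ with $\varphi\in C_c^\infty$, using (6). In the sense of distributions,

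$$
\begin{aligned}
\mathcal Au_0+\mathcal Bu_1&=0,\\
\mathcal Au_1+\mathcal Bu_2+\alpha gu_0&=\alpha N,\\
\mathcal Au_k+\mathcal Bu_{k+1}+\alpha kgu_{k-1}&=0\qquad(k\ge2).
\end{aligned}\tag{13}
$$

Suppose that $u_0$ is $C^6$ on a neighborhood of a point $\bar x$ with $g(\bar x)=0$. All function spaces below are local spaces on that neighborhood. Since $0\le\rho_0\le u_0$, we have $N\in L^2$.

We first find the regularity of the $u_k$. Being finite measures, they all lie in $H^{-d}$. If they all lie in $H^s$ with $s\le1$, then (13) puts their Laplacians in $H^{s-1}$. Elliptic regularity then puts them all in $H^{s+1}$. Hence every $u_k$ lies in $H^2$. The equations for $k\ge2$ do not contain $N$, so two further applications give $u_k\in H^4$ for $k\ge2$.

Next we differentiate $N$ along $\nabla g$. The first equation gives $\mathcal B^lu_1=-\mathcal B^{l-1}\mathcal Au_0$ for $l\ge1$. Thus $\mathcal B^lu_1\in H^2$ for $0\le l\le3$. Iterated commutators of the first-order operator $\mathcal B$ with $\mathcal A$ have order at most two. It follows that $\mathcal B^j\mathcal Au_1\in L^2$ for $j\le3$. Applying $\mathcal B^j$ to the second equation and using $u_2\in H^4$, we conclude that

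$$
\mathcal B^jN\in L^2,\qquad 0\le j\le3.
$$

Convexity and strict feasibility imply $\nabla g(\bar x)\ne0$. Choose smooth coordinates $(s,\xi)$ near $\bar x$ in which $\nabla g\cdot\nabla=\partial_s$ and $\{g=0\}=\{s=0\}$. The operator $\mathcal B$ is $\partial_s$ plus multiplication by a smooth function, so $\partial_s^jN\in L^2$ for $j\le3$.

For almost every $\xi$, the function $N(\cdot,\xi)$ therefore lies in $H^3$ of an interval and has a $C^2$ representative. It vanishes for $s>0$, so it is $o(s^2)$ as $s\uparrow0$. Lemma D.2, however, gives $|N|\ge\epsilon g^2\ge s^2/C$ almost everywhere for small $s<0$. This is a contradiction.

Finally, $\mu^\star$ is smooth by (2), so it differs from $\bar\mu_\alpha$. ∎

**Proof of Proposition 3.5.** Put $L=-\log\pi(\mathcal C)$. If $L\le1$, then $\Gamma\le1$. Assume therefore that $L>1$.

By Prékopa's theorem, $t\mapsto-\log\pi(g\le t)$ is convex. It is finite near zero and tends to zero as $t\to\infty$. A supporting line at zero gives $s>0$ such that $\pi(g\le t)\le e^{-L+st}$ for all $t$.

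Under $\pi$, the variable $L-sg$ is thus stochastically dominated by a standard exponential variable. Hence $\mathbb E_\pi e^{-\theta sg}\le e^{-\theta L}/(1-\theta)$ for $0<\theta<1$. Taking $\theta=1-1/L$ in (2) gives

$$
P^\star\ge L-1-\log L\ge L/2-1.
$$

The first inequality says $\Gamma\le1+\log L$. The second says $L\le2+2P^\star$. ∎

**Proof of Proposition 3.6.** Since $g\ge0$, feasible laws are exactly those supported on $\mathcal C$, so $\mu^\star=\pi_{\mathcal C}$.

Rescale to $\alpha=1$ and fix $w^\circ=(x^\circ,0)$ with $x^\circ\in\mathcal C$. Convexity gives $\langle B(w),w-w^\circ\rangle\ge\langle\nabla f(x),x-x^\circ\rangle\ge-C$. Hence

$$
\mathbb E|w_{k+1}-w^\circ|^2\le(1+C\eta^2)\,\mathbb E|w_k-w^\circ|^2+C\eta.
$$

With $\eta=K^{-2/3}$, this gives $\mathbb E|w_k|^2\le CK^{1/3}$ for $k\le K+1$.

Take $\zeta=\pi_{\mathcal C}$ in (11). The multiplier term is nonpositive, so summation gives

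$$
\frac1K\sum_{k=1}^K\mathrm{KL}(\mu_k\|\pi)\le-\log\pi(\mathcal C)+O(K^{-1/3}).
$$

The dual update gives $\frac1K\sum_{k=1}^K\mathbb E[g_i(x_k)]\le\mathbb E|\lambda_{K+1}|/(\eta K)=O(K^{-1/6})$. Convexity of KL and Lemma D.1 finish the proof. ∎

**Proof of Lemma D.1.** Let $v=\sum_i[g_i]_+$ and $\pi_s=\pi e^{-sv}/a_s$, where $a_s=\mathbb E_\pi e^{-sv}$. As $s\to\infty$, we have $a_s\to\pi(\mathcal C)$ and $\pi_s\to\pi_{\mathcal C}$ in total variation. Moreover,

$$
0\le\mathrm{KL}(\zeta_n\|\pi_s)=\mathrm{KL}(\zeta_n\|\pi)+s\,\mathbb E_{\zeta_n}[v]+\log a_s.
$$

Thus $\liminf_n\mathrm{KL}(\zeta_n\|\pi)\ge-\log a_s$, and $\limsup_n\mathrm{KL}(\zeta_n\|\pi_s)\le\log(a_s/\pi(\mathcal C))$. Apply Pinsker's inequality and let $s\to\infty$. ∎

**Proof of Lemma D.2.** By (6), $g(X(t))\le0$ for almost every $t$ at which $\lambda(t)=0$. Stationarity gives the first claim.

For the second, fix $\bar x\in\{g=0\}$. Choose a bounded, connected, smooth domain $O\subset\{g<0\}$ that coincides with $\{g<0\}$ near $\bar x$.

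We first show that $\rho_0(O)>0$. Given $w(0)$, the drift of $X$ is a functional of its path with linear growth. By Girsanov's theorem, the law of $X$ on $[0,T]$ is equivalent to that of $X(0)+\sqrt2W$. Fix a compact set of initial states of positive $\rho$-measure, and a closed ball in $O$. With positive probability, $X$ stays in a fixed bounded set until time $1$ and in the ball during $[1,T]$. For large $T$, this forces $\lambda(T)=0$. By stationarity, $\rho_0(O)>0$.

Let $v_t$ be the density of the Langevin diffusion for $f$, started from $\rho_0|_O$ and killed at $\partial O$. For $t>0$ it is a smooth positive solution of $\partial_tv=\mathcal Av$ in $O$, with zero boundary values. The parabolic Hopf lemma gives $v_1\ge\epsilon\,\mathrm{dist}(\cdot,\partial O)$.

A path of (4) that starts with $\lambda=0$ keeps $\lambda=0$ while it stays in $O$. By stationarity, therefore, $\rho_0(dx)\ge v_1(x)\,dx$. Near $\bar x$, the distance to $\partial O$ is comparable to $|g|$, which proves the claim. ∎

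## E Proofs from Section 3.2

Here $I=0$, and we rescale so that $\alpha=1$. This does not change $\kappa$ or the condition in Theorem 3.7(3). We use two published results.

- **Stam's inequality** [15]. A density $q$ on $\mathbb R^J$ with finite second moment and finite Fisher information $\mathcal I(q)=\int|\nabla q|^2/q$ satisfies $-\mathcal H(q)\ge\frac J2\log\big(2\pi eJ/\mathcal I(q)\big)$.
- **The Bogachev–Röckner theorem** [14]. Suppose that a probability measure $\rho$ solves $\Delta\rho=\nabla\cdot(F\rho)$ with $F\in L^2(\rho)$. Then it has a density with $\sqrt\rho\in H^1$. Moreover, $\nabla\rho/\rho$ is the orthogonal projection of $F$ onto the $L^2(\rho)$-closure of $\{\nabla\varphi:\varphi\in C_c^\infty\}$.

The main estimate, proved last, bounds the Fisher information of $\rho$ independently of $A$.

**Lemma E.1.** *The law $\rho$ has a density with $\sqrt\rho\in H^1$. Its score $\psi=\nabla\log\rho$ lies in the above closure and satisfies $\mathbb E_\rho[\psi\psi^\top]\preceq M\mathrm I$.*

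**Proof of Theorem 3.7.** Write $\mu^\star=e^{-V}$, so that $V=f+\nu^{\star\top}h+\text{const}$.

*Part 1.* Use the coordinates of Appendix C. Let $\varrho$ be the density of $y$ under $\mu^\star$, and let $\zeta$ have density $e^{-V(0,z)}/\varrho(0)$ on $\{y=0\}$. Both $\bar\mu_\alpha$ and $\zeta$ give $h$ mean zero, so we may replace $f$ by $V$ in (12):

$$
\mathbb E_{\bar\mu_\alpha}[V]+\mathcal H(\bar\mu_\alpha^z)+\frac m2\mathbb E_{\bar\mu_\alpha}|y|^2\le J-\log\varrho(0).
$$

Let $\mathrm{Ent}(y\mid z)$ denote conditional differential entropy under $\rho$. The chain rule gives

$$
\mathrm{KL}(\bar\mu_\alpha\|\mu^\star)\le J-\log\varrho(0)-\mathrm{Ent}(y\mid z)-\frac m2\mathbb E_\rho|y|^2. \tag{14}
$$

We bound the last three terms in turn.

By Prékopa's theorem, $\log\varrho+\frac m2|y|^2$ is concave. Since $\varrho$ has mean zero, Jensen's inequality and $\mathrm{KL}(\varrho\|\mathcal N(0,\mathrm I/m))\ge0$ give

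$$
\log\varrho(0)\ge\int\varrho\Big(\log\varrho+\frac m2|y|^2\Big)\ge-\frac J2\log\frac{2\pi}m.
$$

Lemma E.1 gives $\mathbb E_\rho|\psi_y|^2\le JM$. Apply Stam's inequality conditionally on $(z,\nu)$, followed by Jensen's inequality, to get

$$
\mathrm{Ent}(y\mid z)\ge\mathrm{Ent}(y\mid z,\nu)\ge\frac J2\log\frac{2\pi e}M.
$$

Finally, $\mathbb E_\rho[y^\top\psi_y]=-J$, so Cauchy–Schwarz gives $\mathbb E_\rho|y|^2\ge J/M$. Substituting the three bounds in (14) proves part 1.

*Part 2.* Take $J$ independent copies of Example 1 and multiply $h$ by a factor tending to infinity. This sends $s$ to zero in (5). The error tends to $-\frac J2\log(1-r^2)=\frac J2\log\frac{(\kappa+1)^2}{4\kappa}$.

*Part 3, necessity.* Stationarity and integration by parts give

$$
\mathbb E_\rho\big\langle(\psi_x,0)+B,\nabla\varphi\big\rangle=0\qquad(\varphi\in C_c^\infty).
$$

By Lemma E.1, we may replace $\nabla\varphi$ by $\psi$. Integration by parts extends to Lipschitz vector fields by a cutoff argument, so

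$$
\mathbb E_\rho|\psi_x|^2=-\mathbb E_\rho\langle B,\psi\rangle=\mathbb E_\rho[\nabla\cdot B]=\mathbb E_\rho[\Delta V].
$$

Also $\mathbb E_\rho\langle\psi_x,\nabla V\rangle=-\mathbb E_\rho[\Delta V]$. Together these give

$$
\mathbb E_\rho|\psi_x+\nabla V|^2=\mathbb E_{\bar\mu_\alpha}\big[|\nabla V|^2-\Delta V\big].
$$

The right side involves only the $x$-marginal, and it vanishes if $\bar\mu_\alpha=e^{-V}$. In that case $\nabla_x(\rho e^V)=0$, so $x$ and $\nu$ are independent under $\rho$.

Put $\theta=\nu-\nu^\star$ and $S=\mathbb E_\rho[\theta\theta^\top]$. This matrix is positive definite because $\rho$ has a density. Apply stationarity to $\varphi(x)\theta$ with $\varphi\in C_c^\infty$, and use independence:

$$
0=-SA\,\mathbb E_{\mu^\star}[\nabla\varphi]+\mathbb E_{\mu^\star}[\varphi h]=\mathbb E_{\mu^\star}\big[\varphi\,(h-SA\nabla V)\big].
$$

Hence $A\nabla V=S^{-1}h$. Differentiating gives the stated condition with $Q=S^{-1}$.

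*Part 3, sufficiency.* If $A\nabla^2f=QA$, then $A\nabla V-Qh$ is constant. It has mean zero under $\mu^\star$, so it vanishes.

The symmetric matrix $Q=(A\nabla^2fA^\top)(AA^\top)^{-1}$ is a product of two positive definite matrices, so it is positive definite. Let $\tilde\rho=\mu^\star\otimes\mathcal N(\nu^\star,Q^{-1})$. Then

$$
\Delta_x\tilde\rho+\nabla\cdot(B\tilde\rho)=\tilde\rho\,\theta^\top(Qh-A\nabla V)=0.
$$

The drift is globally Lipschitz, so this stationary solution of the Fokker–Planck equation is an invariant law. Proposition 3.3(1) gives $\bar\mu_\alpha=\mu^\star$. ∎

**Proof of Lemma E.1.** Fix $v\in\mathbb R^{d+J}$. For $t\le0$, let $\gamma=(\gamma_x,\gamma_\nu)$ solve

$$
\dot\gamma_x=M\gamma_x-A^\top\gamma_\nu,\qquad\dot\gamma_\nu=A\gamma_x,\qquad\gamma(0)=v.
$$

Each eigenvalue of this system is $M$ or a root of $t^2-Mt+\sigma^2$, where $\sigma>0$ is a singular value of $A$. All have positive real part, so $\gamma(t)\to0$ as $t\to-\infty$. Since $\frac d{dt}|\gamma|^2=2M|\gamma_x|^2$, we have

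$$
\int_{-\infty}^0|\gamma_x|^2\,dt=\frac{|v|^2}{2M}.
$$

Let $w$ be a stationary solution on $[-T,0]$. Then $w+\gamma$ solves (4) with an additional drift, in the $x$-equation only, equal to

$$
u=\nabla f(X+\gamma_x)-\nabla f(X)+M\gamma_x,\qquad|u|\le2M|\gamma_x|.
$$

Let $\rho_T$ be the law at time $0$ of (4) started from $w(-T)+\gamma(-T)$. Girsanov's theorem and data processing give

$$
\mathrm{KL}(\rho*\delta_v\|\rho_T)\le\frac14\,\mathbb E\int_{-T}^0|u|^2\,dt\le\frac M2|v|^2.
$$

By (8), $W_2(\rho_T,\rho)\le|\gamma(-T)|\to0$. Lower semicontinuity then yields $\mathrm{KL}(\rho*\delta_v\|\rho)\le\frac M2|v|^2$.

For $\varphi\in C_c^\infty$, $t\in\mathbb R$ and $\epsilon>0$, the Donsker–Varadhan inequality now gives

$$
t\epsilon\,\mathbb E_\rho[\varphi(w+\epsilon v)]\le\frac M2\epsilon^2|v|^2+\log\mathbb E_\rho\big[e^{t\epsilon\varphi}\big].
$$

Compare the terms of order $\epsilon^2$ as $\epsilon\to0$, and optimize over $t$. This gives

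$$
|\mathbb E_\rho[\partial_v\varphi]|\le\sqrt M\,|v|\,\|\varphi\|_{L^2(\rho)}.
$$

By the Riesz representation theorem, $\nabla\rho=\psi\rho$ in distributions, for some $\psi$ with $\mathbb E_\rho[\psi\psi^\top]\preceq M\mathrm I$. In particular, $\Delta\rho=\nabla\cdot(\psi\rho)$. The Bogachev–Röckner theorem supplies the density and the closure property. ∎
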